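# On the Synchronization of Risk Sensitive Like Filters Sharing a Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the risk sensitive like filter of Levy and Nikoukhah to $k$ identical, independent plants of order $n$ which share one relative entropy tolerance, and we ask whether they receive the same gain in the long run. For reachable and observable plants with constant or periodic coefficients, every tolerance and almost every choice of the initial covariances, all but at most $n(n+1)/2$ of them do. For $n\ge2$ and large tolerances, suitable periodic plants attain this number on an open set of initial covariances. For constant scalar plants, we prove convergence for every tolerance and find the largest tolerance per plant which guarantees equal limits for every $k$.

## I. Introduction

Many estimation problems involve several copies of one plant, such as targets with a common motion model. If the copies are independent, the Kalman filter treats them separately, and under the usual assumptions their gains become equal.

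A robust filter couples the copies. In the minimax formulation of Levy and Nikoukhah [1], nature perturbs each time increment of the model within a relative entropy tolerance $c$. The solution is a risk sensitive filter whose parameter $\theta_t$ is recomputed from the current covariance of the whole system. Since relative entropy is additive, one may expect $k$ identical plants with tolerance $c$ to behave eventually like separate plants with tolerance $c/k$. On the other hand, nature spends more on a poorly estimated plant, which may keep that plant poorly estimated.

The available asymptotic theory concerns small tolerances. Building on the contraction analyses in [3], [4], Zorzi and Levy [2] constructed an $N$-block Riccati mapping and found a range of $c$ in which its Gramians are positive definite. This approach was extended to other divergences in [5] and to degenerate densities in [6]. The resulting contraction estimate compares covariances driven by the same sequence $\theta_t$, which is precisely the situation of our $k$ plants. It gives no information once the observability Gramian becomes indefinite.

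In this paper we study the $N$-block mapping without any contraction assumption. For reachable and observable plants, every tolerance and almost all initial covariances, at most $n(n+1)/2$ plants fail to synchronize, whether or not the filter converges. The bound is sharp in the class of periodic plants. For constant plants we show that no bound independent of the order exists, but we determine the best bound only for $n=1$.

The closest results that we know concern oscillators. Identical phase oscillators driven by a common field evolve by a common Möbius transformation [7], and Engelbrecht and Mirollo [8] showed that in their attractors all oscillators but at most one coincide. The reduction of [7] has been extended to matrix Riccati equations by Lohe [9] and placed in a general Lie-theoretic framework in [10]. We are not aware of a bound on the number of exceptional units in the matrix case. Our proofs borrow the construction of recessive solutions [11], a dimension count familiar from semidefinite programming [12], and the order argument for planar competitive maps [13].

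Section II describes the filter and Section III its $N$-block mapping. Section IV bounds the number of exceptional plants, and Section V shows that the bound is attained. Section VI treats scalar plants and Section VII gives an example. Proofs are in the Appendix. We write $\mathcal P$ for the cone of positive definite matrices, $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of a symmetric matrix, and $d=n(n+1)/2$.

## II. Risk Sensitive Like Filtering of Identical Plants

Consider $k\ge2$ independent copies of the model
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t+D_tv_t,\tag{1}$$
where $x_t\in\mathbb R^n$, the noises are independent, normalized, white and Gaussian, and $D_tD_t^T\succ0$. The coefficients are periodic, possibly constant. Put $Q_t=B_tB_t^T$ and $S_t=C_t^T(D_tD_t^T)^{-1}C_t$.

We assume throughout that (1) is reachable and observable over every window of $\ell$ steps, for some $\ell$. In particular, $[A_t\ B_t]$ has full row rank.

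Let plant $i$ have initial covariance $P_0^i\in\mathcal P$. The joint covariance generated by the filter of [1] stays block diagonal, with blocks and gains
$$P^i_{t+1}=A_t[(P_t^i)^{-1}-\theta_tI+S_t]^{-1}A_t^T+Q_t,\tag{2}$$
$$K_t^i=A_t[(P_t^i)^{-1}-\theta_tI+S_t]^{-1}C_t^T(D_tD_t^T)^{-1}.$$
The parameter $\theta_t$, denoted by $\theta_{t-1}$ in [2], is the unique solution in $(0,1/\max_i\lambda_1(P^i_t))$ of
$$\sum_{i=1}^k\gamma(\theta_t,P^i_t)=c,\qquad \gamma(\theta,P)=\tfrac12\left[\log\det(I-\theta P)+\operatorname{tr}(I-\theta P)^{-1}-n\right].\tag{3}$$

Let $\nu_j$ and $\omega_j$ be the eigenvalues and orthonormal eigenvectors of $\mathbf J=\operatorname{diag}((P^i)^{-1})$. Set $z_j=\theta/(\nu_j-\theta)$ and $f(z)=z-\log(1+z)$. Then (3) reads $\sum_jf(z_j)=2c$. Since $\mathrm df(z_j)=z_j^2\,\mathrm d\log(\theta/\nu_j)$, the solution $\theta$ is a smooth function of $\mathbf J$ with first variation
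$$\delta\theta=\frac{\sum_jz_j^2(\theta/\nu_j)\,\omega_j^T\delta\mathbf J\,\omega_j}{\sum_jz_j^2}.\tag{4}$$
As $c\to\infty$, $\theta$ tends to the smallest eigenvalue of $\mathbf J$. If that eigenvalue is simple, with eigenvector $\omega$, then (4) tends to $\omega^T\delta\mathbf J\,\omega$. Both limits are locally uniform in $\mathbf J$.

**Lemma 2.1.** For every $c>0$, the sequences $P_t^i$ and $[(P^i_t)^{-1}-\theta_tI]^{-1}$ are bounded.

## III. The $N$-Block Mapping Without Contraction

Fix a run of (2)–(3). For a deterministic trajectory $x_{t+1}=A_tx_t+B_tu_t$, define the possibly indefinite cost
$$\mathcal E_N=\sum_{t=0}^{N-1}\left(|u_t|^2+x_t^T(S_t-\theta_tI)x_t\right).$$

**Lemma 3.1.** For $N\ge\ell$, the minimum of $\mathcal E_N$ subject to $x_0=\xi$ and $x_N=x$ exists and is a quadratic form
$$\xi^T\Lambda_N\xi-2x^T\beta_N\xi+x^TW_N^{-1}x,\qquad W_N\in\mathcal P.$$
For every $i$ we have $(P^i_0)^{-1}+\Lambda_N\succ0$ and
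$$(P_N^i)^{-1}=W_N^{-1}-\beta_N[(P_0^i)^{-1}+\Lambda_N]^{-1}\beta_N^T.\tag{5}$$

This is the information form of the mapping $P\mapsto\alpha[P^{-1}+\Omega]^{-1}\alpha^T+W$ of [2], with $\beta=W^{-1}\alpha$ and $\Lambda=\Omega+\alpha^TW^{-1}\alpha$. Its advantage is that $\Lambda_N$ is monotone in $N$, whatever the signature of $\Omega$.

**Lemma 3.2.** For every $c>0$, the sequence $W_N^{-1}$ is bounded, $\Lambda_N$ decreases to a finite limit $\Lambda$, and $\sum_N\|\beta_N\|^2<\infty$.

## IV. Synchronization for Every Tolerance

By (5), $P^i_t\succeq W_t$ for all $i$. We call plant $i$ an *outlier* if $P_t^i-W_t$ does not tend to zero. If neither $i$ nor $j$ is an outlier, then $P_t^i-P_t^j\to0$, and Lemmas 2.1 and 3.2 give $K_t^i-K_t^j\to0$.

**Theorem 4.1.** Let $c>0$ be arbitrary, and let $r_i$ be the nullity of the positive semidefinite matrix $(P_0^i)^{-1}+\Lambda$.

1. If $r_i<n$, then $\sum_t\lambda_{r_i+1}(P_t^i-W_t)<\infty$. In particular, every outlier has $r_i\ge1$.
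2. There is a set of measure zero in $\mathcal P^k$, depending only on $n$ and $k$, such that all initial covariances outside it give
$$\sum_{i=1}^k\frac{r_i(r_i+1)}2\le\frac{n(n+1)}2.\tag{6}$$
For these initial covariances there are at most $n(n+1)/2$ outliers.

Geometrically, $-\Lambda$ lies below all the initial information matrices, and only those which it touches can produce outliers. For instance, plant $i$ is never an outlier if $P_0^i\prec P_0^j$ for some $j$.

For steady states the bound improves. We call a fixed point *stable* if its Jacobian has spectral radius less than one.

**Proposition 4.1.** If (1) is constant, then at any stable fixed point of (2)–(3) at least $k-n$ of the covariances coincide.

## V. Sharpness of the Bound

All plants are coupled through a single scalar, so one might suspect that the dimension count (6) is wasteful. The next result shows that it is not, even when the noise affects every state component.

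**Theorem 5.1.** Let $n\ge2$ and $k>d=n(n+1)/2$. For every sufficiently large $c$ there exist

1. a model of order $n$ and period $d$, and
2. a constant model of order $nd$,

both with $Q_t\succ0$ and $S_t\succ0$, which have the following property. For a nonempty open set of initial covariances, the iteration converges to a periodic orbit on which plants $1,\dots,d$ are outliers with pairwise different covariances, while the other plants share one covariance.

Thus, along the orders $nd$, the number of outliers of a constant plant can grow like the power $2/3$ of its order. In the construction, nature spends almost all of its tolerance on each outlier in turn. To first order, the resulting corrections perform a Gauss–Seidel iteration, which stabilizes the unstable directions of all $d$ outliers.

## VI. Convergence for Scalar Plants

Let $n=1$ and let the model be constant, with $A=a\ne0$, $Q=q>0$ and $S=s>0$. Then (2) reads $1/P^i_{t+1}=\psi(1/P_t^i-\theta_t)$, where
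$$\psi(x)=\frac{x+s}{a^2+q(x+s)}.$$
Put
$$h(x)=\psi(x)-x,\qquad x_*=\frac{|a|-a^2-qs}{q}.$$
The function $h$ is strictly concave on $[0,\infty)$. If $x_*\le0$, it is decreasing. If $x_*>0$, it has its maximum at $x_*$, and there is a unique $x_\circ>x_*$ with $h(x_\circ)=h(0)$. In that case define
$$c_\circ=\tfrac12f\big(h(0)/x_\circ\big)\ <\ c_*=\tfrac12f\big(h(x_*)/x_*\big).$$

**Theorem 6.1.** For this scalar model, iteration (2)–(3) converges for every $c>0$ and all initial variances. Let $\mathcal I$ be the set of plants with the largest initial variance. The limit variance takes one value on $\mathcal I$ and one value, not larger, outside $\mathcal I$.

1. If $x_*\le0$, or if $x_*>0$ and $c\le kc_\circ$, all plants converge to the fixed point of a single plant with tolerance $c/k$.
2. If $x_*>0$, $c>kc_*$ and the initial variances are not all equal, the two values differ.
3. If $x_*>0$ and $c=k\bar c$ with fixed $\bar c>c_\circ$, then for all large $k$ there is a stable fixed point at which exactly one plant has the larger variance. As $k\to\infty$, these fixed points satisfy $\theta\to h(0)$, and that plant's share $\gamma(\theta,P^i)/c$ of the tolerance tends to $1-c_\circ/\bar c$. If $\bar c>c_*$, these limits hold for all fixed points with exactly one such plant.

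Hence Theorem 4.1 is also sharp for $n=1$, and $c_\circ$ is the largest tolerance per plant which guarantees equal limits for every $k$. Ties for the largest initial variance show that the exceptional set in Theorem 4.1 cannot be removed.

## VII. An Example

Take $A=0.9$, $B=C=1$ and $D=10$. Then $x_*=0.08$, $h(x_*)=0.02$, $h(0)=1/82$ and $x_\circ\cong0.168$, so that
$$c_\circ\cong1.26\cdot10^{-3},\qquad c_*\cong1.34\cdot10^{-2}.$$
The steady Kalman gain is about $0.038$. A single plant with tolerance $0.02$ has steady gain about $0.122$.

Now filter $k$ copies with $c=0.02k$, and let one initial variance exceed the others by any amount. By Theorem 6.1, as $k\to\infty$ that plant absorbs about $94\%$ of the tolerance and its steady gain tends to $0.9$. The steady gain of every other plant tends to $0.051$, approximately. A larger tolerance per plant leaves both limiting gains unchanged.

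## VIII. Conclusion

A shared tolerance can break the symmetry between identical plants. For reachable and observable plants and generic initial covariances, it singles out at most $n(n+1)/2$ of them, and periodic models attain this number. The exact maximum for constant plants of a given order $n\ge2$ remains open.

## Appendix

### A. Proof of Lemma 2.1

Let $\kappa>1$ solve $f(\kappa-1)=2c$. Every $z_j$ is at most $\kappa-1$, so $[(P^i_t)^{-1}-\theta_tI]^{-1}\preceq\kappa P_t^i$. The Kalman mapping $\mathcal K_t(P)=A_t(P^{-1}+S_t)^{-1}A_t^T+Q_t$ is monotone and satisfies $\mathcal K_t(\kappa P)\preceq\kappa\mathcal K_t(P)$. Hence
$$P^i_{t+\ell}\preceq\kappa^\ell\,\mathcal K_{t+\ell-1}\circ\dots\circ\mathcal K_t(P^i_t).$$
By observability, some linear estimator of $x_{t+\ell}$ from $y_t,\dots,y_{t+\ell-1}$ has an error which does not involve $x_t$. Its error covariance bounds the composition above, uniformly in $P_t^i$ and, by periodicity, in $t$. ∎

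### B. Proof of Lemmas 3.1 and 3.2

Put $J_t=(P_t^i)^{-1}$ and $\mathcal F_N=x_0^TJ_0x_0+\mathcal E_N$. We claim that $\mathcal F_N$ is positive definite in $(x_0,u_0,\dots,u_{N-1})$ and that its minimum for given $x_N$ is $x_N^TJ_Nx_N$. This is clear for $N=0$. Next,
$$\mathcal F_{N+1}=(\mathcal F_N-x_N^TJ_Nx_N)+x_N^TXx_N+|u_N|^2,\qquad X=J_N-\theta_NI+S_N\succ0.$$
The three terms are nonnegative, and they vanish together only at zero. The claim follows by induction from
$$\min\{\xi^TX\xi+|u|^2:\ A_N\xi+B_Nu=x\}=x^T(A_NX^{-1}A_N^T+Q_N)^{-1}x.$$

In particular, $\mathcal E_N$ is strictly convex in the inputs. By reachability, its constrained minimum exists for $N\ge\ell$ and is quadratic in $(\xi,x)$. Adding $\xi^TJ_0\xi$ gives a positive definite form whose minimum over $\xi$ is $x^TJ_Nx$. Its Schur complement gives (5), which proves Lemma 3.1.

By reachability, periodicity and $\theta_t>0$, there is $m>0$ such that any window of $\ell$ steps allows us to steer $0$ to $x$, or $x$ to $0$, at cost at most $m|x|^2$. Resting at zero until time $N-\ell$ gives $W_N^{-1}\preceq mI$. Resting at zero after time $N$ gives $\Lambda_{N+1}\preceq\Lambda_N$. Since $\Lambda_N\succ-J_0$, the limit $\Lambda$ exists.

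Finally, steer $\xi$ optimally to $x$ at time $N$, and then to zero at time $N+\ell$. This gives
$$\xi^T\Lambda_{N+\ell}\,\xi\le\xi^T\Lambda_N\xi-2x^T\beta_N\xi+2m|x|^2.$$
The choice $x=\beta_N\xi/(2m)$ yields $\beta_N^T\beta_N\preceq2m(\Lambda_N-\Lambda_{N+\ell})$, and the sum of the right sides telescopes. ∎

### C. Proof of Theorem 4.1

We have $P_t^i-W_t=P_t^i[W_t^{-1}-(P_t^i)^{-1}]W_t$ and $W_t\preceq P_t^i$. By (5), the singular value inequality for products and $\Lambda_t\succeq\Lambda$,
$$\lambda_{r_i+1}(P_t^i-W_t)\le\frac{\|P_t^i\|^2\,\|\beta_t\|^2}{\lambda_{n-r_i}((P_0^i)^{-1}+\Lambda)}.$$
The denominator is positive, so Lemmas 2.1 and 3.2 prove the first statement.

Symmetric matrices of nullity $r$ form a manifold of dimension $d-r(r+1)/2$. Fix integers $r_1,\dots,r_k$ violating (6). The tuples $(Z_1-Z_0,\dots,Z_k-Z_0)$, with $Z_0$ any symmetric matrix and $Z_i$ of nullity $r_i$, form the smooth image of a manifold of dimension
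$$d+kd-\sum_ir_i(r_i+1)/2<kd.$$
This image has measure zero. Take the union over the finitely many choices of the $r_i$, and exclude the initial covariances whose inverses belong to it. ∎

### D. Proof of Proposition 4.1

At the fixed point put $G=S-\theta I$ and $F_i=A(I+P^iG)^{-1}$. The Jacobian is the direct sum of the operators $X\mapsto F_iXF_i^T$, plus a term of rank at most one due to $\delta\theta$.

Suppose that two of the $F_i$ have the same spectral radius $\rho\ge1$. Then the direct sum has two independent eigenvectors for $\rho^2$. The rank one term annihilates a nonzero combination of them, which contradicts stability.

The fixed point equation gives
$$\det\begin{bmatrix}A^T-zI&-zG\\-Q&I-zA\end{bmatrix}=\det(I+GP^i)\det(F_i-zI)\det(I-zF_i).$$
To see this, multiply on the right by $\left[\begin{smallmatrix}I&0\\P^i&I\end{smallmatrix}\right]$ and take a Schur complement. The left side does not depend on $i$, and its roots have at most $n$ distinct moduli in $[1,\infty)$. Hence at least $k-n$ of the $F_i$ have spectral radius less than one. For two such indices, $P^i-P^j=F_i(P^i-P^j)F_j^T$ forces $P^i=P^j$. ∎

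### E. Proof of Theorem 5.1

We need the following configuration of vectors. Here $e_1,\dots,e_n$ is the standard basis and $\mathbf 1$ is a vector of ones.

**Lemma A.1.** There are unit vectors $p_1=e_1,\dots,p_n=e_n,p_{n+1},\dots,p_d$ and nonzero vectors $w_i\perp p_i$ with these properties. The $p_ip_i^T$ form a basis of the symmetric matrices. The $d\times d$ matrix $L$ defined by
$$L\,(p_i^TEp_i)_i=(w_i^TEp_i)_i,\qquad E=E^T,$$
satisfies $L\mathbf 1=0$ and has $d-1$ eigenvalues with negative real part. Its left null vector $\pi$ satisfies $\sum_i\pi_i(w_i^Te_2)(p_i^Te_1)\ne0$.

*Proof.* Let $\tau_1=n$ and $\tau_j=1$ for $j\ge2$. Label the indices beyond $n$ by pairs $a<b$, and set
$$w_a=\sum_{j\ne a}\tau_je_j,\qquad p_{ab}=\frac{e_a+e_b}{\sqrt2},\qquad w_{ab}=\frac1{\sqrt2}\Big[\sum_{j\ne a,b}\tau_je_j+\delta_{a1}(e_1-e_b)\Big].$$
The matrix $L$ is similar to the operator $E\mapsto\dot E$ defined by $p_i^T\dot Ep_i=w_i^TEp_i$. Explicitly,
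$$\dot E_{aa}=\sum_{j\ne a}\tau_jE_{aj},\qquad2\dot E_{ab}=-(\tau_a+\tau_b)E_{ab}+\delta_{a1}(E_{11}-E_{bb}).$$

The entries with $2\le a<b$ contribute the eigenvalue $-1$. On the invariant subspace where they vanish, put $x_b=E_{bb}-E_{11}$ and $y_b=E_{1b}$ for $b\ge2$. Then
$$\dot x=(nI-\mathbf 1\mathbf 1^T)y,\qquad2\dot y=-(n+1)y-x.$$
The corresponding $2(n-1)$ eigenvalues solve $2\lambda^2+(n+1)\lambda+\nu=0$ with $\nu\in\{1,n\}$, so they have negative real part. The remaining direction $E=I$ gives $L\mathbf 1=0$.

The functional $-nE_{11}+\sum_{a,b\ge2}E_{ab}$ vanishes on every $\dot E$. Writing it as $\sum_i\pi_ip_i^TEp_i$ gives $\pi_{1b}=0$ and $\pi_1=-n$. The sum in the statement is therefore $-n$. ∎

We choose parameters in this order: $\mu>1$ close to one, $\eta\ne0$ small, $\epsilon>0$ small, and $c$ large. The steps of a period are numbered $l=1,\dots,d$ modulo $d$.

**Step 1: the periodic model.** Set $p_i=0$ for $i>d$ and $\bar J_i=2I-p_ip_i^T$. The function
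$$\varphi(x)=\frac{(2\mu-1)x-2(\mu-1)}{(\mu-1)x+2-\mu}$$
fixes $1$ and $2$. As a matrix function it fixes $\bar J_i$, where its derivative is $X\mapsto H_iXH_i$. Here $H_i$ equals $\mu^{1/2}$ on $p_i$ and $\mu^{-1/2}$ on $p_i^\perp$.

Let $R=e_1e_2^T+e_2e_1^T$ and define
$$g_1(J)=(J^{-1}+\eta R)^{-1},\qquad g_2(J)=J+I,\qquad g_l(J)=J\quad(l\ge3).$$
The map $g_1$ will remove the zero eigenvalue of $L$, while $g_2$ is needed only in Step 5. The derivative of $g_l$ at $\bar J_i$ is $X\mapsto G_{il}^{-T}XG_{il}^{-1}$, with $G_{i1}=I+\eta R\bar J_i$ and $G_{il}=I$ for $l\ne1$. Put
$$\xi_l=p_l+\epsilon w_l,\qquad\zeta_l=G_{ll}\xi_l,\qquad M_l=g_l(\bar J_l)-\kappa_l\Big(I-\frac{\zeta_l\zeta_l^T}{|\zeta_l|^2}\Big),$$
where $\kappa_2=3/2$ and $\kappa_l=5/4$ otherwise.

For $\eta=\epsilon=0$ we have $M_l=\frac34I+\frac14p_lp_l^T$, except that $M_2$ is twice this expression. Thus, for small $\eta$ and $\epsilon$,
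$$M_l\succ0,\qquad g_l(\bar J_i)\succ M_l\ \ (i\ne l),\qquad g_l(\bar J_l)-M_l\succeq0\ \text{ with kernel }\mathbb R\zeta_l.\tag{7}$$
Let $\bar\theta_l$ solve (3) for the covariances $M_l^{1/2}g_l(\bar J_i)^{-1}M_l^{1/2}$. By (7), $\bar\theta_l\to1$ as $c\to\infty$.

We claim that
$$g_{l+1}\circ\varphi\circ g_l^{-1}(J)=[\hat A_l(J+\hat S_l)^{-1}\hat A_l^T+\hat Q_l]^{-1},\qquad\hat Q_l\succ0,\quad\hat S_l+M_l\succ0.$$
For $\eta=0$, the left side is $\varphi(x)+1$ for $l=1$, $\varphi(x-1)$ for $l=2$, and $\varphi(x)$ otherwise. These increasing Möbius functions have the stated form. The scalar $\hat Q_l$ is $(\mu-1)/(3\mu-2)$ in the first case and $(\mu-1)/(2\mu-1)$ in the others. As $\mu\to1$, $\hat S_l$ tends to $I$, $-I$ and $0$, respectively, which proves the claim for $\eta=0$.

The claim persists for small $\eta$. Indeed, $g_1$ adds $\eta R$ to $\hat Q_d$, and $g_1^{-1}$ is absorbed through the identity
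$$[(P-\eta R)^{-1}+sI]^{-1}=Z(P^{-1}+sZ)^{-1}Z-\eta RZ,\qquad Z=(I-s\eta R)^{-1}.$$

Now define the model by
$$A_l=M_{l+1}^{1/2}\hat A_lM_l^{-1/2},\qquad Q_l=M_{l+1}^{1/2}\hat Q_lM_{l+1}^{1/2},\qquad S_l=M_l^{-1/2}\hat S_lM_l^{-1/2}+\bar\theta_lI.\tag{8}$$
For large $c$, both $Q_l$ and $S_l$ are positive definite, and we take $B_l=Q_l^{1/2}$, $C_l=S_l^{1/2}$ and $D_l=I$. Before step $l$, use the local coordinates $J^i=g_l^{-1}(M_l^{1/2}(P^i)^{-1}M_l^{1/2})$. Then (2) becomes
$$J^i\mapsto\varphi\circ g_l^{-1}\big(g_l(J^i)-(\theta-\bar\theta_l)M_l\big).\tag{9}$$
In particular, every step fixes $(\bar J_1,\dots,\bar J_k)$.

**Step 2: the limiting Jacobian.** By (4) and (7), as $c\to\infty$ the derivative of step $l$ at this point tends to
$$X_i\mapsto H_i(X_i-\delta_l\,G_{il}^TM_lG_{il})H_i,\qquad\delta_l=\frac{\xi_l^TX_l\xi_l}{\zeta_l^TM_l\zeta_l}.\tag{10}$$
Let $\mathcal L$ be the product of these maps over a period. We shall show that all but $d(n-2)$ eigenvalues of $\mathcal L$ lie in the open unit disc.

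For $i\le d$ put
$$\alpha_i=p_i^TX_ip_i,\qquad\rho_i=w_i^TX_ip_i,\qquad\chi_i=w_i^TX_iw_i.$$
The numerator of $\delta_l$ is $\alpha_l+2\epsilon\rho_l+\epsilon^2\chi_l$. Hence the subspace $\alpha=\rho=\chi=0$ is invariant. On it, $\mathcal L$ has the eigenvalue $1$ with multiplicity $d(n-2)$, and its other eigenvalues equal $\mu^{-d}$. It remains to study the induced map on $(\alpha,\rho,\chi)$.

At $\epsilon=0$, define $d\times d$ matrices $U$ and $V$ by
$$U_{il}=p_i^TG_{il}^TM_lG_{il}p_i,\qquad V_{il}=w_i^TG_{il}^TM_lG_{il}p_i.$$
Step $l$ is then
$$\alpha\mapsto\mu(\alpha-\delta_lU_{\cdot l}),\qquad\rho\mapsto\rho-\delta_lV_{\cdot l},\qquad\delta_l=\alpha_l/U_{ll},$$
while $\chi$ is divided by $\mu$, up to a term proportional to $\delta_l$.

For $\mu=1$ and $\eta=0$, the recursion for $\alpha$ is the Gauss–Seidel residual iteration for the matrix with entries $\frac34+\frac14(p_i^Tp_l)^2$. The doubling of column 2 has no effect on it. That matrix is symmetric and positive definite, so a full sweep has spectral radius less than one [14]. The same holds for $(\mu,\eta)$ near $(1,0)$. Thus at $\epsilon=0$ the induced map has $2d$ eigenvalues in the open disc, and $d$ eigenvalues equal to one.

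**Step 3: the eigenvalues near one.** In the coordinates $((\alpha,\chi),\rho)$, the induced map has the form
$$\begin{bmatrix}T_{11}+O(\epsilon)&\epsilon T_{12}+O(\epsilon^2)\\T_{21}+O(\epsilon)&I+\epsilon T_{22}+O(\epsilon^2)\end{bmatrix},$$
where $T_{11}$ has spectral radius less than one. By a Schur complement, its eigenvalues near one are $1+\epsilon\lambda+o(\epsilon)$, where $\lambda$ runs over the spectrum of
$$T=T_{22}+T_{21}(I-T_{11})^{-1}T_{12}.$$

To first order, $\epsilon T\rho$ is the increment $-V\delta$ of $\rho$ over one period, computed with $\rho$ frozen and $\alpha$ in its periodic regime. Just after the subtraction in step $l$, we have $\alpha_l=-2\epsilon\rho_l$. Following $\alpha_l$ through one period therefore gives
$$U^\mu\delta=-2\epsilon(\mu^d-1)\rho,\qquad U^\mu_{lj}:=\mu^{(l-j)\bmod d}\,U_{lj}.$$
Hence $T=2(\mu^d-1)V(U^\mu)^{-1}$.

At $(\mu,\eta)=(1,0)$ we have $V(U^\mu)^{-1}=L$. Nearby, $d-1$ eigenvalues stay in the open left half plane. The last one is real, and its sign is that of $\det V$ times a fixed sign. Since $V$ does not depend on $\mu$, it suffices to show that $\det V$ changes sign at $\eta=0$.

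We have $G_{i1}p_i=(I+\eta R)p_i$ and $G_{i1}w_i=(I+2\eta R)w_i$. Apply the definition of $L$ to $E=(I+\eta R)M_1(I+\eta R)$ and to $E=M_l$ for $l\ge2$. It follows that $V-LU$ vanishes outside its first column, which equals $\eta v+O(\eta^2)$ with
$$v_i=\tfrac34w_i^TRp_i+\tfrac14(w_i^Te_2)(p_i^Te_1).$$
The first term belongs to the range of $L$, so $\pi^Tv\ne0$ by Lemma A.1.

At $\eta=0$, the matrix $LU$ has rank $d-1$, left null vector $\pi$ and right null vector $U^{-1}\mathbf 1$. The latter lists the coefficients of $I$ in the basis $M_1,\dots,M_d$, so its first entry is $4/(3n+1)\ne0$. Since $\pi^TLU=0$ for all $\eta$, the derivative of $\det V$ at $\eta=0$ is nonzero.

Choose the sign of $\eta$ so that the last eigenvalue is negative. For small $\epsilon>0$, all $3d$ eigenvalues of the induced map then lie in the open disc.

**Step 4: an open set of convergent orbits.** By continuity, for large $c$ the true Jacobian of the period map has at most $d(n-2)$ eigenvalues of modulus at least one.

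Replace $p_1,\dots,p_d$ in the $\bar J_i$ by arbitrary nearby unit vectors, keeping the model fixed. This gives a manifold of dimension $d(n-1)$ on which $\varphi$ acts as the identity. By (9), a point of this manifold is fixed whenever it satisfies the $d$ equations $\theta=\bar\theta_l$, one for each step $l$.

Move $p_i$ in the direction $w_i$. By (10), the derivative of equation $l$ tends to $-2\epsilon|w_l|^2/(\zeta_l^TM_l\zeta_l)$ if $i=l$, and to zero otherwise. For large $c$ the equations are therefore independent, and they define a manifold of fixed points of dimension $d(n-2)$. Its tangent space accounts for all eigenvalues of modulus at least one.

Take local coordinates $(y,z)$ in which this manifold is $z=0$. In a suitable norm, the period map satisfies
$$|z^+|\le\varrho|z|,\qquad|y^+-y|\le\mathrm{const}\cdot|z|,\qquad\varrho<1.$$
Every orbit starting close enough thus converges to a nearby point of the manifold. At that point the first $d$ covariances are pairwise different. Each dominates, and differs from, the common covariance of the remaining plants. Since $W_t\preceq P_t^{d+1}$, plants $1,\dots,d$ are outliers. This proves the first statement.

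**Step 5: the constant model.** After fixing $\epsilon$ and before choosing $c$, replace $M_2$ by $M_2/(1+\sigma)$ with $\sigma>0$ small. This leaves the map (10) unchanged. For the moment, regard $\bar\theta$ in (8) as a free vector near $\theta^\infty=(1,1+\sigma,1,\dots,1)$. Consider the constant plant of order $nd$
$$x^{(l+1)}_{t+1}=A_lx_t^{(l)}+B_lu^{(l)}_t,\qquad y_t^{(l)}=C_lx_t^{(l)}+v_t^{(l)},\qquad l\bmod d.$$
Its matrices $Q$ and $S$ are positive definite. A block diagonal covariance stays block diagonal and consists of $d$ *strands*. Each strand follows the periodic recursion, with strand $\tau$ running $\tau$ steps ahead of strand $0$.

Drive the plants with the periodic sequence $\bar\theta$, and place strand $0$ of plant $i$ at $\bar J_i$. A strand $\tau\ne0$ obeys (9) with $\theta=\bar\theta_{l-\tau}$. It has a periodic solution near $2I$, which depends smoothly on the parameters.

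We claim that the Jacobian of this strand over a period has spectral radius less than $\mu^{-d}$. In the variable $Y=I-(J-I)^{-1}$, which vanishes at $2I$, the map $\varphi$ is $Y\mapsto Y/\mu$. The shift $J\mapsto J-E$ is
$$Y\mapsto Y-(I-Y)E(I-Y)+O(\|E\|^2).$$
For $\bar\theta=\theta^\infty$, the Jacobian is therefore $\mu^{-d}(\mathrm{Id}+\sigma\mathcal D+O(\sigma^2))$. The operator $\mathcal D$ is continuous in $(\eta,\epsilon)$, and at $\eta=\epsilon=0$ it is
$$\mathcal DX=\Delta X+X\Delta,\qquad\Delta=(M_{2+\tau}-M_2)\big|_{\sigma=0}\preceq-\tfrac12I.$$
The claim follows for small $\eta,\epsilon,\sigma$ and all $\bar\theta$ in a small closed cube about $\theta^\infty$.

Evaluate the solution of (3) along these periodic covariances. This defines a continuous map from the cube to $\mathbb R^d$. On the strands $\tau\ne0$, the eigenvalues of the inverse covariances are at least $3/2$, up to a small error. By (7), the smallest eigenvalue at step $l$ is thus $\theta_l^\infty$, it is simple, and it belongs to strand $0$. The map therefore tends uniformly to the constant $\theta^\infty$ as $c\to\infty$. For large $c$, Brouwer's theorem gives a fixed point $\bar\theta$. With this choice, our covariances form a periodic orbit of (2)–(3).

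The Jacobian of the period map splits between diagonal and off-diagonal blocks of each covariance.

- On the diagonal blocks, its limit as $c\to\infty$ is block triangular. The diagonal consists of $\mathcal L$ and the stable Jacobians of the strands $\tau\ne0$.
- The off-diagonal blocks do not affect $\theta$ to first order, by (4). They evolve by $X\mapsto F_\tau XF_{\tau'}^T$ with $\tau\ne\tau'$, where $X\mapsto F_\tau XF_\tau^T$ is the Jacobian of strand $\tau$ for frozen $\theta$. The spectral radius of $F_0$ is at most $\mu^{d/2}$, and that of every other $F_\tau$ is less than $\mu^{-d/2}$. These blocks are therefore stable.

Again at most $d(n-2)$ eigenvalues have modulus at least one. Step 4 now applies, with the vectors $p_i$ varied in strand $0$ only. ∎

### F. Proof of Theorem 6.1

*Fixed points.* At a fixed point, $x^i=1/P^i-\theta>0$ satisfies
$$1/P^i=\psi(x^i),\qquad h(x^i)=\theta,\qquad\sum_if\big(h(x^i)/x^i\big)=2c.\tag{11}$$
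The function $h(x)/x$ decreases strictly from $+\infty$ to $-1$, and $\psi$ increases. Hence there is exactly one fixed point with equal variances, and no two distinct fixed points are ordered componentwise.

Any other fixed point requires $x_*>0$. It uses both roots $x_-(\theta)<x_*<x_+(\theta)<x_\circ$ of $h(x)=\theta$, for some $\theta\in(h(0),h(x_*))$. If $m$ plants use $x_-$, then
$$mf(\theta/x_-(\theta))+(k-m)f(\theta/x_+(\theta))=2c.\tag{12}$$
The left side is analytic and tends to infinity as $\theta\downarrow h(0)$. Thus the set of fixed points is countable.

*Convergence.* The recursion preserves equalities and strict inequalities between variances. By Theorem 4.1, no plant outside $\mathcal I$ is an outlier. Let $y_t\in\mathbb R^2$ consist of the inverse variances of one plant in $\mathcal I$ and one outside. If all initial variances agree, split the plants into two groups arbitrarily.

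By Lemma 2.1 and $P_t^i\ge q$ for $t\ge1$, the sequence $y_t$ stays in a compact subset of the open quadrant. Moreover, $y_{t+1}-\Psi(y_t)\to0$, where
$$\Psi(y)_j=\psi(y_j-\theta(y))$$
is the iteration for two synchronized groups. The limit set $\mathcal O$ of $y_t$ is compact and satisfies $\Psi\mathcal O=\mathcal O$.

By (4), both partial derivatives of $\theta(y)$ are positive, and their sum is less than one. Write $y\sqsubseteq y'$ if $y_1\le y_1'$ and $y_2\ge y_2'$, and $y\sqsubset y'$ if both inequalities are strict. Then $y\sqsubseteq y'$ and $y\ne y'$ imply $\Psi y\sqsubset\Psi y'$.

Suppose that $p\in\mathcal O$ is not fixed and $p\sqsubseteq\Psi p$. Then $\Psi p\sqsubset\Psi^2p\sqsubset\Psi^3p$. Since $\Psi^3p\in\mathcal O$, the sequence $y_t$ visits $\{y\sqsupseteq\Psi^2p\}$ at arbitrarily late times. The map $\Psi$ sends this set into $\{y\sqsupseteq\Psi^3p\}$, so $y_t$ eventually stays in it. This contradicts $\Psi p\in\mathcal O$. The case $\Psi p\sqsubseteq p$ is symmetric.

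Consequently, at every nonfixed $p\in\mathcal O$ the two components of $\Psi p-p$ have the same strict sign. The component of larger modulus keeps its sign in $\Psi^2p-\Psi p$, because the derivatives of $\theta$ sum to less than one. A two-sided orbit through $p$ in $\mathcal O$ is therefore strictly monotone in both components, in the same direction. Its two limits are distinct ordered fixed points, which is impossible.

Hence $\mathcal O$ consists of fixed points, and $y_{t+1}-y_t\to0$. The set $\mathcal O$ is then connected and countable, so it is a single point.

*Statements 1 and 2.* At a fixed point with unequal variances, every $x^i$ is less than $x_\circ$. Then (11) gives $c>kc_\circ$, which proves statement 1. If $c>kc_*$, the fixed point with equal variances has $x<x_*$, where $\psi'>1$. Nonzero differences of inverse variances grow near that point, so they cannot tend to zero. This proves statement 2.

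*Statement 3.* Take $m=1$ in (12). For any fixed $\theta>h(0)$ close enough to $h(0)$, the left side is less than $2k\bar c$ for large $k$. The smallest root therefore exists and tends to $h(0)$.

Along these roots, $\frac12f(\theta/x_+)\to c_\circ$, which gives the stated share. Also $z_-=\theta/x_-$ grows linearly in $k$, so (4) yields $\nabla\theta(y)\to(1,0)$. The eigenvalues of the Jacobian of $\Psi$ tend to $0$ and $\psi'(x_\circ)\in(0,1)$. The remaining $k-2$ eigenvalues equal $\psi'(x_+)\in(0,1)$, which proves stability.

Finally, let $\bar c>c_*$. Every root of (12) with $m=1$ satisfies $f(z_-)\ge2k(\bar c-c_*)$. Hence $x_-\to0$ and $\theta\to h(0)$, and the limit of the share follows as before. ∎
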